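# Second-Order Convergence of Direct Transcription without Regularity of the Solution, for Control-Affine Problems with Polyhedral Control Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty-barrier transcription of Neuenhofen [1] needs no uniqueness and no constraint qualification, but its order of convergence rests on the smoothness of an unknown solution. We obtain an order from the data alone. We consider nonlinear control-affine problems with $C^{1,1}$ coefficients, controls in a polytope, a separable convex control cost and point constraints, but no state path constraints.

On every mesh of width $h$, every measurable control can be replaced by an admissible step control that reaches the same endpoint up to $\mathcal O(h^2)$ and has no larger control cost. The control vector fields need not commute. Reachable sets therefore converge with order two, and so does the transcription if the points of the point constraints are mesh nodes.

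The exponent two cannot be raised by any choice of meshes and degrees, even for polynomial data. With state path constraints, no exponent above one can be guaranteed.

## Contents

1. Introduction
2. Reformulation
3. Finite Element Method
4. Order Barrier
5. Conclusions

# 1 Introduction

## 1.1 Problem Statement

Let $\Omega:=(t_0,t_E)$ and $t^{(1)},\dots,t^{(M)}\in\overline\Omega$. As in [1], the unknown is $x=(y,z)\in\mathcal X:=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$, and the problem reads

$$
\left\{\begin{array}{ll}
\min\limits_{x\in\mathcal X} & F(x):=\int_\Omega f(y,z,t)\,dt\\
\text{subject to} & b\big(y(t^{(1)}),\dots,y(t^{(M)})\big)=0,\\
& c(\dot y,y,z,t)=0,\quad z\ge 0\quad\text{a.e. in }\Omega .
\end{array}\right\}\tag{OCP}
$$

We treat the *control-affine* case

$$
c=\begin{pmatrix}\dot y-g_0(y,t)-G(y,t)z\\ Az-a\end{pmatrix},\qquad
f=f_0(y,t)+f_1(y,t)z+\psi(z),\qquad \psi(z)=\sum_{j=1}^{n_z}\psi_j(z_{[j]}).
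$$

The matrix $A$ and the vector $a$ are constant. Feasible controls take their values in

$$U:=\{z\ge0 : Az=a\}.$$

## 1.2 Assumptions

1. **Feasibility:** (OCP) has a global minimizer $x^*$.
2. **Boundedness:** $U$ is bounded. For some $Z\ge1+\max_{z\in U}\|z\|_\infty$, the function $f$ is bounded below on $\mathbb R^{n_y}\times[0,Z]^{n_z}\times\overline\Omega$.
3. **Smooth data:** $g_0,G,f_0,f_1$ have locally Lipschitz first derivatives on $\mathbb R^{n_y}\times\mathbb R$, and $b$ is locally Lipschitz.
4. **Convex control cost:** each $\psi_j:[0,\infty)\to\mathbb R$ is convex and continuous. The case $\psi=0$ is allowed.

### Remarks

- The control $z^*$ is only measurable. It may be non-unique, singular, abnormal or chattering.
- Shifts and slack variables bring every compact polytope into this form, together with every finite sum of convex functions of linear forms of the control. This covers all convex quadratic control costs with constant coefficients, and the $\ell^1$ cost.
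- Unlike in [1], the state is subject to no path constraint other than the differential equation. Section 4 shows that this restriction cannot be dropped.

## 1.3 Numerical Goal

We measure accuracy as in [1], by

$$
g_{\rm opt}(x):=\max\{F(x)-F(x^*),0\},\qquad r(x):=\int_\Omega\|c\|_2^2\,dt+\|b\|_2^2 .
$$

In [1], both quantities are $\mathcal O(h^{\ell/2})$ if the minimizer of a penalty-barrier problem can be approximated in $\mathcal X$ with order $1+\ell$. The later paper [2] has a hypothesis of the same kind. A bound $\mathcal O(h^2)$ from [1] thus requires approximation order five, whereas one jump of the control inside an element typically leaves order $1/2$.

Our goal is the order that holds with no such hypothesis. For the class above we prove three results.

- Step controls reproduce every endpoint up to $\mathcal O(h^2)$, uniformly over all controls and meshes (Theorem 3.4).
- Suppose the $t^{(k)}$ are mesh nodes and the degree is at least two. Then the Finite Element space contains a point with $g_{\rm opt}+\sqrt r=\mathcal O(h^2)$, and global minimizers of the penalty-barrier method satisfy $g_{\rm opt},\,r=\mathcal O(h^2)$ (Theorem 3.6).
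- For every $\delta>0$ there is a problem in the class, with polynomial data, on which every piecewise polynomial with $D$ degrees of freedom and $z\ge0$ has $g_{\rm opt}+\sqrt r\ge C^{-1}D^{-2-\delta}$ (Theorem 4.1).

**Remark: Earlier Work** Second order is known under coercivity and regularity of the optimal control [3]. Without such hypotheses, Veliov proved it for linear systems [4] and for strongly convex velocity sets [5].

The closest result is Veliov's paper [6] on nonlinear control-affine systems with convex control sets. Under a commutativity condition on the control vector fields, it gives order $2$ for smooth performance indices and order $3/2$ for nonconvex reachable sets. Further estimates under structural conditions are in [7]. Other approaches allow extra switching times inside each element, or take iterated integrals of the control as unknowns [8, 9]; compare also [10].

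For step controls on a prescribed mesh and general noncommuting fields, we know of no earlier bound better than $\mathcal O(h)$. For polytopes, Theorem 3.4 removes the commutativity condition and raises $3/2$ to $2$.

## 1.4 Outline

Section 2 expresses the endpoint error through Lie brackets of finitely many control directions. In Section 3 we average the control. This leaves a bracket error that can be of order $h$, but it also creates margins within which the averaged control can be moved.

The proof rests on a comparison of these two effects. Until two directions have both accumulated a margin $K$, their bracket contributes an error $\mathcal O(Kh^2)$. A fixed number of such stretches allows a correction of order $K^2h^2$ and of either sign. For a large fixed $K$, the error can therefore be cancelled.

Section 4 gives the lower bounds.

# 2 Reformulation

Until the end of Section 3.3 we study the autonomous system

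$$
\dot y=g_0(y)+G(y)z,\qquad y(t_0)=y_0\in\mathbb R^n,\qquad z(t)\in U. \tag{S}
$$

Here $U$ is nonempty and bounded, and $g_0,G$ are bounded with bounded, Lipschitz first derivatives. The solution is written $y^z$.

In this part, $C$ and the constants in $\mathcal O$ depend only on $A,a,n,|\Omega|$ and these bounds. They do not depend on the control, the mesh, $y_0$ or $\psi$. We assume $\ker A\ne\{0\}$, since otherwise there is only one control.

## 2.1 Circuit Form

A *circuit* is a nonzero vector of $\ker A$ with minimal support. Up to scaling there are finitely many, and we fix unit representatives $d_1,\dots,d_q$. A vector *conforms* to $d$ if each of its components is zero or has the sign of the corresponding component of $d$.

By Rockafellar's decomposition theorem [11], every $d\in\ker A$ can be written as

$$d=\sum_{i=1}^q\xi_i(d)\,d_i,\qquad\text{where each }\xi_i(d)\,d_i\text{ conforms to }d .$$

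We take the coefficient vector of least Euclidean norm. Then $\xi$ is semialgebraic, hence Borel, and $|\xi_i(d)|\le\|d\|_2$.

The first lemma is a standard exchange inequality for separable convex functions; compare [12].

**Lemma 2.1** (Exchange). *Let $z,z'\in U$, $1\le i\le q$, and $z^\pm:=\frac12(z+z')\pm\frac12|\xi_i(z'-z)|\,d_i$. Then $z^\pm\in U$ and*

$$\psi(z^+)+\psi(z^-)\le\psi(z)+\psi(z').$$

Proof: We have $Az^\pm=a$ and $z^++z^-=z+z'$. By conformity, each component of $z^\pm$ lies between those of $z$ and $z'$. This gives $z^\pm\ge0$, and convexity of each $\psi_j$ gives the inequality. $\square$

The circuits may be linearly dependent. A path can therefore wind around inside $U$ while its accumulated coefficients grow without bound. The next lemma prevents this at little cost to the variation of each coefficient.

**Lemma 2.2** (Bounded Coordinates). *Let $v_1,\dots,v_N\in U$ with $v_{k+1}-v_k=\sum_i\delta_{i,k}d_i$. There are numbers $|\zeta_{i,k}|\le C$ such that $v_k=v_1+\sum_i\zeta_{i,k}d_i$ and*

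$$
\sum_{k=k_1}^{k_2}|\zeta_{i,k+1}-\zeta_{i,k}|\le C+2\sum_{k=k_1}^{k_2}|\delta_{i,k}|\qquad\text{for all } i \text{ and } k_1\le k_2<N .
$$

Proof: Write $\mathsf D\eta:=\sum_i\eta_id_i$. Given $\eta\in\mathbb R^q$, let $\eta'$ have least $\ell^1$ norm among the vectors with $\mathsf D\eta'=\mathsf D\eta$ and with each $\eta'_i$ between $0$ and $\eta_i$.

No nonzero element of $\ker\mathsf D$ conforms to $\eta'$, since otherwise we could subtract a small multiple of it. So the closed cone of vectors conforming to $\eta'$ meets $\ker\mathsf D$ only in $0$. There are finitely many such cones, and compactness yields $\|\eta'\|_2\le C\|\mathsf D\eta\|_2$.

Set $\zeta_{\cdot,1}:=0$ and $\zeta_{\cdot,k+1}:=(\zeta_{\cdot,k}+\delta_{\cdot,k})'$. Then $\mathsf D\zeta_{\cdot,k}=v_k-v_1$, so these vectors are bounded. Since the prime moves each component towards zero,

$$
|\zeta_{i,k+1}-\zeta_{i,k}|\le|\delta_{i,k}|+|\zeta_{i,k}+\delta_{i,k}|-|\zeta_{i,k+1}|\le2|\delta_{i,k}|+|\zeta_{i,k}|-|\zeta_{i,k+1}| .
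$$

Summation over $k$ finishes the proof. $\square$

## 2.2 Bracket Form

Suppose that $z=v+\sum_{i=1}^q u_id_i$ with a constant $v\in U$ and measurable $|u_i|\le C$. Put

$$u_0:=1,\qquad X_0:=g_0+Gv,\qquad X_i:=Gd_i .$$

We evaluate the fields $X_j$ and their Jacobians $X_j'$ along $y:=y^z$. Let $\Phi$ solve $\dot\Phi=-\Phi\sum_{j=0}^q u_jX_j'$ with $\Phi(t_E)=I$, and define

$$H_{ij}:=\Phi X_j'X_i,\qquad B_{ij}:=H_{ij}-H_{ji}\qquad(0\le i,j\le q).$$

These functions of $t$ take values in $\mathbb R^n$. They and their Lipschitz constants are bounded by $C$. For Lipschitz $w:\overline\Omega\to\mathbb R^q$ we set $w_0:=0$ and

$$
\mathcal R(w):=\sum_{i,j=0}^q\int_\Omega B_{ij}\,w_i\Big(u_j+\tfrac12\dot w_j\Big)\,dt .
$$

The next theorem identifies $\mathcal R$ as the leading endpoint error. Its proof uses Goh's transformation [13].

**Theorem 2.3** (Endpoint Error). *Let $w(t_0)=w(t_E)=0$, $|w_i|\le Ch$ and $|\dot w_i|\le C$. Put $\tilde z:=z+\sum_i\dot w_id_i$. Then*

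$$\|y^{\tilde z}-y^z\|_{L^\infty}=\mathcal O(h),\qquad y^{\tilde z}(t_E)-y^z(t_E)=\mathcal R(w)+\mathcal O(h^2).$$

Proof: Let $\tilde y:=y^{\tilde z}$ and $\eta:=\tilde y-y-\sum_iw_iX_i$. Then $\eta(t_0)=0$ and

$$
\dot\eta=\sum_j(u_j+\dot w_j)\big(X_j(\tilde y)-X_j(y)\big)-\sum_{i,j}w_iu_j\,X_i'X_j .
$$

Hence $|\dot\eta|\le C|\eta|+Ch$. Gronwall's inequality gives $|\eta|+|\dot\eta|\le Ch$, and the first claim follows.

Insert $X_j(\tilde y)-X_j(y)=X_j'\big(\eta+\sum_iw_iX_i\big)+\mathcal O(h^2)$ and integrate $\frac{d}{dt}(\Phi\eta)$. This gives

$$
\eta(t_E)=\sum_{i,j}\int_\Omega\big(B_{ij}w_iu_j+H_{ij}w_i\dot w_j\big)\,dt+\sum_j\int_\Omega\dot w_j\,\Phi X_j'\eta\,dt+\mathcal O(h^2).
$$

The derivative of $\Phi X_j'\eta$ is $\mathcal O(h)$, so the last sum is $\mathcal O(h^2)$ after integration by parts. Moreover,

$$
\sum_{i,j}H_{ij}w_i\dot w_j=\frac12\sum_{i,j}B_{ij}w_i\dot w_j+\frac12\sum_{i,j}H_{ij}\frac{d}{dt}(w_iw_j).
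$$

Another integration by parts shows that the last term has integral $\mathcal O(h^2)$. Finally, $\eta(t_E)=\tilde y(t_E)-y(t_E)$. $\square$

# 3 Finite Element Method

## 3.1 Spaces

Let $\mathcal T_h$ be any finite partition of $\Omega$ into intervals of length at most $h\le|\Omega|/6$. We do not assume quasi-uniformity. The space $\mathcal X_{h,p}$ consists of the $x\in\mathcal X$ that are polynomials of degree at most $p$ on each element. A *step control* is a $U$-valued function that is constant on each element.

It suffices to construct step controls on a coarser mesh. Let $N:=\lfloor|\Omega|/(3h)\rfloor$, and for $k=0,\dots,N$ keep only a node nearest to $t_0+k|\Omega|/N$. The resulting elements $T_1,\dots,T_N$ have midpoints $s_k$ and lengths

$$h_k\in[\ell,2\ell],\qquad \ell:=|\Omega|/N-h\in[2h,5h].$$

We write $l\sim k$ for neighbouring elements, and $P_k:=\bigcup_{|l-k|\le2}T_l$.

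We need an averaging operator that is positive and preserves constants, integrals and, away from the ends, first moments. Let $\hat\phi_k$ be the piecewise linear function with $\hat\phi_k(s_k)=1$ and $\hat\phi_k(s_l)=0$ for $l\ne k$, extended by constants outside $[s_1,s_N]$. Define

$$
\rho_k:=\frac{4\ell^2-h_k^2}{8}\cdot\frac{\hat\phi_k}{\int_\Omega\hat\phi_k},\qquad
\phi_k:=\hat\phi_k+\sum_{l\sim k}\frac{\rho_l-\rho_k}{|s_l-s_k|},\qquad
(Su)|_{T_k}:=\frac1{h_k}\int_\Omega\phi_k\,u\,dt .
$$

**Lemma 3.1** (Averaging). *The weight $\phi_k$ is supported in $\overline{P_k}$, and*

$$\phi_k\ge\tfrac14\hat\phi_k,\qquad\sum_k\phi_k=1,\qquad\int_\Omega\phi_k=h_k .$$

*For $u\in L^\infty(\Omega)$ let $w(t):=\int_{t_0}^t(Su-u)$. Then $w(t_E)=0$, and for $t\in T_k$ and every constant $\zeta$,*

$$
|w(t)|\le\int_{P_k}|u-\zeta|,\qquad
|Su(t)-\zeta|\le\frac1{h_k}\int_{P_k}|u-\zeta|,\qquad
\Big|\int_{t_0}^tw\Big|\le Ch^2\|u\|_{L^\infty}. \tag{1}
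$$

Proof: The support is clear from the definition. We have $\int\hat\phi_k=h_k+\frac14\sum_{l\sim k}(h_l-h_k)\ge\ell$, hence $0\le\rho_k\le\frac38\ell\,\hat\phi_k$. Together with $|s_l-s_k|\ge\ell$ this gives $\phi_k\ge\frac14\hat\phi_k$. The added terms cancel when summed over $k$. Also,

$$\int_\Omega\frac{\rho_l-\rho_k}{|s_l-s_k|}=\frac{(h_k^2-h_l^2)/8}{(h_k+h_l)/2}=\frac{h_k-h_l}4,$$

so $\int\phi_k=h_k$, and $S$ preserves constants. Finally, $\sum_ks_k\phi_k=\sum_ks_k\hat\phi_k+\rho_1-\rho_N$, whence

$$\sum_ks_k\phi_k(s)=s\qquad\text{for }s_2\le s\le s_{N-1}. \tag{2}$$

For a test function $e$ we have

$$\int_\Omega e\,(Su-u)=\int_\Omega(S^*e-e)(u-\zeta),\qquad S^*e:=\sum_k\frac{\phi_k}{h_k}\int_{T_k}e .$$

The choice $e=1$ gives $w(t_E)=0$. For $e=\mathbf 1_{(t_0,t)}$, the function $S^*e-e$ is bounded by $1$ and vanishes outside $P_k$. This is the first bound in (1). The second follows from $0\le\phi_k\le1$.

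For $e(s)=\max\{t-s,0\}$ we have $|S^*e-e|\le Ch$. By (2), this difference vanishes on $[s_2,s_{N-1}]\setminus P_k$, hence outside a set of measure $Ch$. This is the third bound. $\square$

## 3.2 Stability

Fix a measurable $z:\Omega\to U$. With the probability measures $d\mu_k:=h_k^{-1}\phi_k\,dt$, define

$$
\bar z_k:=\int z\,d\mu_k,\qquad
\Psi_k:=\int\psi(z)\,d\mu_k,\qquad
m_{i,k}:=\iint\big|\xi_i\big(z(t)-z(s)\big)\big|\,d\mu_k(s)\,d\mu_k(t).
$$

We call $m_{i,k}$ the *margin* of direction $i$ on $T_k$. It satisfies $m_{i,k}\le C$. Also, $\sum_kh_k\Psi_k=\int_\Omega\psi(z)$.

Within the margins, the averaged control can be moved in both directions, with a linear bound on the cost.

**Lemma 3.2** (Margins). *There are numbers $\gamma_{i,k}$ such that, whenever $|\sigma_i|\le m_{i,k}/(2q)$ for all $i$,*

$$\bar z_k+\sum_i\sigma_id_i\in U,\qquad\psi\Big(\bar z_k+\sum_i\sigma_id_i\Big)\le\Psi_k+\sum_i\gamma_{i,k}\sigma_i .$$

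Proof: Fix $i$. Apply Lemma 2.1 to $z(s),z(t)$ and integrate against $\mu_k\otimes\mu_k$. By convexity of $U$ and Jensen's inequality, the points $v^\pm:=\bar z_k\pm\frac12m_{i,k}d_i$ lie in $U$ and satisfy $\psi(v^+)+\psi(v^-)\le2\Psi_k$.

Let $\gamma_{i,k}:=(\psi(v^+)-\psi(v^-))/m_{i,k}$, or $0$ if $m_{i,k}=0$. The point $\bar z_k+q\sigma_id_i$ lies between $v^-$ and $v^+$. So it is in $U$, and its cost is at most $\Psi_k+q\gamma_{i,k}\sigma_i$. Now take the mean of these $q$ points. $\square$

A *run* $I$ is a set of consecutive elements, which we identify with the interval that they fill. Put $m_i(I):=\sum_{T_k\subset I}m_{i,k}$ and $m_0(I):=0$.

The next lemma bounds the error of a pair of directions by the *smaller* of their two margins.

**Lemma 3.3** (Averaging Error). *We can write $z=\bar z_1+\sum_iu_id_i$ with $|u_i|\le C$ in such a way that the following holds. Let $\bar w_i(t):=\int_{t_0}^t(Su_i-u_i)$. Then, for $1\le i\le q$, $0\le j\le q$, every run $I$ and every interval $J\subset I$,*

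$$
\Big|\int_J\bar w_i\Big(u_j+\tfrac12\dot{\bar w}_j\Big)dt\Big|\le Ch^2\big(1+\min\{m_i(I),m_j(I)\}\big). \tag{3}
$$

Proof: *Coordinates.* Let $\bar\xi_{i,k}(t):=\int\xi_i(z(t)-z(s))\,d\mu_k(s)$. Then

$$z(t)-\bar z_k=\sum_i\bar\xi_{i,k}(t)\,d_i,\qquad|\bar\xi_{i,k}|\le C,\qquad\int|\bar\xi_{i,k}|\,d\mu_k\le m_{i,k}.$$

Let $J_k$ be the middle third of $[s_k,s_{k+1}]$. On $T_k$, $J_{k-1}$ and $J_k$ we have $\hat\phi_k\ge\frac13$, hence $\phi_k\ge\frac1{12}$. So the mean of $|\bar\xi_{i,k}|$ over each of these intervals is at most $Cm_{i,k}$.

Let $\delta_{i,k}$ be the mean of $\bar\xi_{i,k}-\bar\xi_{i,k+1}$ over $J_k$. Then

$$\bar z_{k+1}-\bar z_k=\sum_i\delta_{i,k}d_i,\qquad|\delta_{i,k}|\le C(m_{i,k}+m_{i,k+1}).$$

Take $\zeta_{i,k}$ from Lemma 2.2 and set $u_i:=\zeta_{i,k}+\bar\xi_{i,k}$ on $T_k$. These are bounded coordinates of $z$.

*Oscillations.* Put $o_{i,k}:=h^{-1}\int_{P_k}|u_i-\zeta_{i,k}|$. Omitting terms whose indices are out of range, we have

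$$o_{i,k}\le C\sum_{l=k-2}^{k+2}m_{i,l}+C\sum_{l=k-2}^{k+1}|\zeta_{i,l+1}-\zeta_{i,l}| .$$

Lemma 2.2 and $m_{i,l}\le C$ therefore give

$$\sum_{T_k\subset I}\big(o_{i,k}+|\zeta_{i,k+1}-\zeta_{i,k}|\big)\le C\big(1+m_i(I)\big). \tag{4}$$

*The estimate.* For $j=0$, (3) follows from the third bound in (1). Let $j\ge1$. The integrand is $\mathcal O(h)$, so incomplete elements contribute $\mathcal O(h^2)$, and we may assume that $J$ is a run.

By (1), $|\bar w_i|\le h\,o_{i,k}$ on $T_k$. With (4), this bounds the integral by $Ch^2(1+m_i(I))$.

For the other bound, note that $u_j+\frac12\dot{\bar w}_j=\frac12(u_j+Su_j)$. By (1), this function is within $h\,o_{j,k}$ of $\zeta_{j,k}$ in $L^1(T_k)$. Up to an error $Ch^2(1+m_j(I))$, the integral thus equals

$$\sum_{T_k\subset J}\zeta_{j,k}\int_{T_k}\bar w_i\,dt .$$

The primitive of $\bar w_i$ is $\mathcal O(h^2)$. Summation by parts and (4) bound this sum by $Ch^2(1+m_j(I))$. $\square$

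## 3.3 Optimality

We now spend the margins to cancel the error. We use variations that lie in the kernel of the linearized endpoint map and produce a bracket with either sign. This idea comes from the theory of Goh's condition [13, 14]. Lemma 3.3 lets us apply it on a fixed mesh and uniformly over all controls.

**Theorem 3.4** (Step Controls). *Consider (S), and let $\psi$ satisfy Assumption 4. For every measurable $z:\Omega\to U$ and every mesh $\mathcal T_h$ there is a step control $z_h$ with*

$$
|y^{z_h}(t_E)-y^z(t_E)|\le Ch^2,\qquad
\|y^{z_h}-y^z\|_{L^\infty}\le Ch,\qquad
\int_\Omega\psi(z_h)\,dt\le\int_\Omega\psi(z)\,dt .
$$

Proof: Take $u$ and $\bar w$ from Lemma 3.3, and define $\mathcal R$ with these coordinates. Then $z+\sum_i\dot{\bar w}_id_i=Sz$. For $1\le i<j\le q$ let

$$\beta_{ij}:=\bar w_i\Big(u_j+\tfrac12\dot{\bar w}_j\Big)-\bar w_j\Big(u_i+\tfrac12\dot{\bar w}_i\Big).$$

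Since $B_{ij}=-B_{ji}$,

$$\mathcal R(\bar w)=\sum_{i\ge1}\int_\Omega B_{i0}\,\bar w_i\,dt+\sum_{1\le i<j}\int_\Omega B_{ij}\,\beta_{ij}\,dt. \tag{5}$$

*Step 1: Blocks and groups.* Let $K\ge1$ be a constant, to be fixed in Step 4, and let $\nu:=n+3$. For each pair $1\le i<j\le q$, cut the mesh from left to right into runs, called *blocks*. A block $I$ ends as soon as $\min\{m_i(I),m_j(I)\}\ge K$. The last block may be incomplete.

In every block this minimum is at most $K+C$. By (3),

$$\Big|\int_J\beta_{ij}\,dt\Big|\le C_1Kh^2\qquad\text{for every interval $J$ inside a block}, \tag{6}$$

where $C_1\ge1$ does not depend on $K$. Collect the complete blocks into consecutive *groups* of $2\nu+1$ blocks each. At most $2\nu+1$ blocks are left over at the right end.

*Step 2: Variations on a group.* Let $\mathcal G=I_1\cup\dots\cup I_{2\nu+1}$ be a group of the pair $(i,j)$. For a block $I$ of $\mathcal G$, let $R_{i,I}$ be the continuous ramp that is $0$ before $I$, is $1$ after $I$, and on each $T_k\subset I$ has the slope

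$$\dot R_{i,I}=\frac{m_{i,k}}{\sum_{T_l\subset I}h_lm_{i,l}}\le\frac{m_{i,k}}{2hK}.$$

Define $R_{j,I}$ in the same way. Choose $\epsilon\in\{-1,1\}$ with $\epsilon\int_{\mathcal G}\beta_{ij}\le0$. For $\kappa\in\mathbb R^\nu$ with $\sum_l\kappa_l=0$, define $\chi:\overline\Omega\to\mathbb R^q$ by

$$
\chi_i:=\epsilon\sum_{l=1}^\nu\kappa_l\big(R_{i,I_{2l-1}}-R_{i,I_{2l+1}}\big),\qquad
\chi_j:=\sum_{l=1}^\nu\kappa_lR_{j,I_{2l}},
$$

with all other components zero. The function $\chi$ is linear in $\kappa$, vanishes outside $\mathcal G$, and has an elementwise constant derivative.

The component $\chi_j$ changes only on the even blocks. On $I_{2l}$ it changes by $\kappa_l$, while $\chi_i=\epsilon\kappa_l$ there. Therefore

$$\frac12\int_{\mathcal G}(\chi_i\dot\chi_j-\chi_j\dot\chi_i)\,dt=\int_{\mathcal G}\chi_i\dot\chi_j\,dt=\epsilon\|\kappa\|_2^2. \tag{7}$$

*Step 3: Cancellation.* Start with $w=\bar w$. Visit all groups of all pairs in any order, and at each visit replace $w$ by $w+\chi$, where $\chi$ is chosen as follows. Since $\mathcal R$ is a polynomial of degree two,

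$$\mathcal R(w+\chi)=\mathcal R(w)+\mathcal L_w(\chi)+\frac12\int_{\mathcal G}B_{ij}(\chi_i\dot\chi_j-\chi_j\dot\chi_i)\,dt, \tag{8}$$

where $\mathcal L_w$ is linear with values in $\mathbb R^n$. This term contains all interactions with the earlier corrections. We require

$$\sum_l\kappa_l=0,\qquad\mathcal L_w(\chi)=0,\qquad\sum_k\int_{T_k}\big(\gamma_{i,k}\dot\chi_i+\gamma_{j,k}\dot\chi_j\big)\,dt=0. \tag{9}$$

These are $n+2$ homogeneous linear equations in $n+3$ unknowns. Take a nonzero solution and scale it so that

$$\|\kappa\|_2^2=\Big|\int_{\mathcal G}\beta_{ij}\,dt\Big|\le(2\nu+1)C_1Kh^2. \tag{10}$$

*Step 4: Admissibility and cost.* On $T_k$, the slope bound and (10) give

$$|\dot\chi_i|\le\frac{\|\kappa\|_2}{hK}\,m_{i,k}\le\sqrt{\frac{(2\nu+1)C_1}{K}}\;m_{i,k},$$

and likewise for $j$. Fix $K:=4q^4(2\nu+1)C_1$, so that the square root equals $1/(2q^2)$.

Each direction belongs to $q-1$ pairs, and the groups of one pair are disjoint. The final $w$ therefore satisfies $|\dot w_i-\dot{\bar w}_i|\le m_{i,k}/(2q)$ on $T_k$. By Lemma 3.2,

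$$z_h:=z+\sum_i\dot w_id_i=Sz+\sum_i(\dot w_i-\dot{\bar w}_i)\,d_i$$

is a step control. The same lemma and the last equation in (9) give

$$\int_\Omega\psi(z_h)\,dt\le\sum_kh_k\Psi_k=\int_\Omega\psi(z)\,dt .$$

*Step 5: The endpoint.* By (1) and (10), $w$ satisfies the hypotheses of Theorem 2.3. It remains to show that $\mathcal R(w)=\mathcal O(h^2)$.

By (8) and (9), $\mathcal R(w)$ is given by (5) with $\beta_{ij}$ replaced by

$$\tilde\beta_{ij}:=\beta_{ij}+\frac12\sum_{\text{groups of }(i,j)}(\chi_i\dot\chi_j-\chi_j\dot\chi_i).$$

By (7) and (10), $\tilde\beta_{ij}$ has integral zero over each group of the pair $(i,j)$. Its integral over a subinterval of a group, or of the leftover blocks, is $\mathcal O(h^2)$. This follows from (6) and from $\int|\chi||\dot\chi|\le C\|\kappa\|_2^2$.

Hence the primitive of $\tilde\beta_{ij}$ is $\mathcal O(h^2)$ on all of $\Omega$. By (1), the same holds for the primitive of $\bar w_i$. The $B_{ij}$ are bounded and Lipschitz, so integration by parts yields $\mathcal R(w)=\mathcal O(h^2)$. $\square$

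The theorem carries over to a scheme that needs no exact integration.

**Corollary 3.5** (Reachable Sets and Values). *Apply Heun's method to (S) on $\mathcal T_h$, with one control value from $U$ per element.*

1. *The set of discrete endpoints is within Hausdorff distance $Ch^2$ of the reachable set of (S) at $t_E$.*
2. *Let $E$ be Lipschitz with constant $L_E$, and let $\psi$ satisfy Assumption 4. The infima of $E(y(t_E))+\int_\Omega\psi(z)$ for (S) and for the scheme differ by at most $CL_Eh^2$, uniformly in $y_0$.*

Proof: For a constant control, the right-hand side of (S) has a Lipschitz derivative. Heun's method therefore has local error $\mathcal O(|T|^3)$ on an element $T$, and global error $\mathcal O(h^2)$ uniformly over all step controls. Combine this with Theorem 3.4. $\square$

## 3.4 Convergence

We return to (OCP). From now on, constants may depend on its data and on $x^*$. The discrete penalty-barrier problem of [1] is

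$$
\left\{\begin{array}{ll}
\min\limits_{x\in\mathcal X_{h,p}} & F_{\omega,\tau}(x):=F(x)+\dfrac{r(x)}{2\omega}-\tau\displaystyle\sum_{j=1}^{n_z}\int_\Omega\log z_{[j]}\,dt\\
\text{subject to} & 0<z\le Z .
\end{array}\right\}\tag{PBP$_h$}
$$

The upper bound $Z$ replaces the hypothesis $\|z_h^*\|_{L^\infty}=\mathcal O(1)$ of [1]. A positive lower bound on $z$, as used there, may be added if it is at most $h^2$. Let $x_h^*$ be a global minimizer, or any admissible point whose value is within $h^2$ of the infimum.

**Theorem 3.6** (Convergence for OCP). *Let Assumptions 1–4 hold. Let $p\ge2$, let $h$ be sufficiently small, and let all $t^{(k)}$ be nodes of $\mathcal T_h$.*

1. *There is $x_h\in\mathcal X_{h,p}$ with $h^2\le z_h\le Z$ and $g_{\rm opt}(x_h)+\sqrt{r(x_h)}\le Ch^2$.*
2. *For $\omega=h^2$ and $0<\tau\le h^3$,*
$$g_{\rm opt}(x_h^*)\le Ch^2,\qquad r(x_h^*)\le Ch^2 .$$
3. *Suppose in addition that, for some $\Lambda$,*
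$$F(x)\ge F(x^*)-\Lambda\sqrt{r(x)}\quad\text{for all }x\in\mathcal X\text{ with }0\le z\le Z,\ r(x)\le1. \tag{11}$$
*Then, with the same parameters, $|F(x_h^*)-F(x^*)|+\sqrt{r(x_h^*)}\le Ch^2$.*

Proof: Append the time and the integral of $f_0+f_1z$ to the state. Multiply the resulting fields by a smooth, compactly supported cutoff that equals one near the optimal trajectory. This gives a system of the form (S).

The points $t^{(k)}$ cut $\Omega$ into at most $M+1$ intervals. Apply Theorem 3.4 to $z^*$ on each of them, and join the resulting step controls into one control $v$. Let $y^v$ start at $y^*(t_0)$. By Gronwall's inequality, the error of the enlarged state is $\mathcal O(h)$ on $\Omega$, and $\mathcal O(h^2)$ at $t_E$ and at all $t^{(k)}$. In particular, the cutoff is inactive for small $h$. Hence $b=\mathcal O(h^2)$ along $y^v$, and

$$F(y^v,v)\le F(x^*)+Ch^2 .$$

On each element, $y^v$ has a third derivative bounded by $C$. Its piecewise quadratic interpolant $y_h$ therefore satisfies $\|y_h-y^v\|_{W^{1,\infty}}\le Ch^2$. Let $z_h:=v+h^2(1,\dots,1)$. By convexity,

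$$\psi_j(s+h^2)-\psi_j(s)\le h^2\big(\psi_j(Z+1)-\psi_j(Z)\big)\qquad\text{for }0\le s\le Z-h^2 .$$

All other terms in $F$, $c$ and $b$ change by $\mathcal O(h^2)$ as well. This proves the first claim.

The barrier term of $x_h$ is at most $C\tau|\log h|$, and that of $x_h^*$ is at least $-C\tau$. Comparing the two points in (PBP$_h$) gives

$$F(x_h^*)+\frac{r(x_h^*)}{2h^2}\le F(x^*)+Ch^2 .$$

Since $r\ge0$ and $F$ is bounded below, the second claim follows.

Under (11), the same inequality gives $r(x_h^*)\le Ch^4+2\Lambda h^2\sqrt{r(x_h^*)}$. Hence $\sqrt{r(x_h^*)}\le Ch^2$, and (11) supplies the lower bound for $F(x_h^*)$. $\square$

**Remark: On Condition (11)** The condition holds if $b=y(t_0)-y_0$ and if $f$ and $g_0+Gz$ are Lipschitz in $(y,z)$ on $\mathbb R^{n_y}\times[0,Z]^{n_z}$, uniformly in $t$. Indeed, Hoffman's bound [15] gives $\operatorname{dist}(z,U)\le C\|Az-a\|_2$ for $z\ge0$. Project $z$ onto $U$ and solve the differential equation from $y_0$. By Gronwall's inequality, the result is a feasible point whose cost differs from $F(x)$ by at most $C\sqrt{r(x)}$.

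# 4 Order Barrier

We now allow arbitrary meshes and arbitrary degrees $p_T\ge1$. The size of a discretization is measured by $D:=\sum_Tp_T$.

Fix an integer $L\ge2$. Let $\Omega=(0,1)$ and $\theta(t):=t^L/(9L)$, and write $y\wedge u:=y_1u_2-y_2u_1$. Both of the following problems have the constraints

$$\dot y=u\in[-1,1]^2,\qquad y(1)=0 .$$

- **Problem (A):** minimize $\int_\Omega\big(|y|^2-\theta\;y\wedge u\big)\,dt$.
- **Problem (B):** minimize $-\int_\Omega y\wedge u\,dt$, subject also to $|y_1|,|y_2|\le\theta$.

To obtain the format (OCP), write each $u_i$ as the difference of two nonnegative variables with sum one. In (B), add four nonnegative slack variables and four rows of $c$ for the state bounds.

Both problems have minimizers, by uniform convergence of states and weak convergence of controls along a minimizing subsequence. Problem (A) satisfies Assumptions 1–4. Problem (B) leaves our class only through its state bounds.

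**Theorem 4.1** (Order Barrier). *There is $C=C(L)$ such that every piecewise polynomial $x_h\in\mathcal X$ of size $D$ with $z_h\ge0$ satisfies*

$$
g_{\rm opt}(x_h)+\sqrt{r(x_h)}\ge
\begin{cases}
C^{-1}D^{-2-3/(L-1)}&\text{for (A)},\\
C^{-1}D^{-1-2/(L-1)}&\text{for (B)}.
\end{cases}
$$

Proof: Let $\varrho:=\sqrt{r(x_h)}$. We may assume $\varrho\le1$. For a path $y$ we write $F(y)$ for its cost with $u=\dot y$.

*Removing the residual.* Define $\hat y$ by $\hat y(1)=0$ and by taking as $\dot{\hat y}$ the componentwise projection of $\dot y_h$ onto $[-1,1]$. Then

$$\|\dot{\hat y}-u_h\|_{L^2}+\|\hat y-y_h\|_{L^\infty}\le C\varrho,\qquad|F(\hat y)-F(x_h)|\le C\varrho .$$

For each $i$, the interval $\Omega$ splits into at most $D$ intervals on which $\hat y_i$ is monotone. Thus

$$\int_{\{|\hat y_i|\le\lambda\}}|\dot{\hat y}_i|\,dt\le2\lambda D\qquad\text{for all }\lambda>0. \tag{12}$$

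*Loops.* Let $s\in(0,1]$ and $R:=\theta(s/4)/4$. Consider the unit-speed circle $y=R(\cos\varphi-1,\sin\varphi)$ with $\dot\varphi=1/R$. It passes through the origin and satisfies

$$|y|^2=2R^2(1-\cos\varphi),\qquad y\wedge\dot y=R(1-\cos\varphi).$$

Define a path on $[0,s/2]$ that makes as many complete turns as fit into $[s/4,s/2]$ and otherwise rests at the origin. The turns take a time of at least $s/8$, and $\theta\ge4R$ during them. So this path obeys the state bounds of (B). Its cost is at most $-C^{-1}s^{2L+1}$ in (A), and at most $-C^{-1}s^{L+1}$ in (B).

*Problem (A).* Along $\hat y$, the integrand can be negative only where $|\hat y|\le2\theta$. By (12), the cost of $\hat y$ on $[0,s]$ is at least $-CD\,\theta(s)^3$.

Let $s'\ge s$ be the first time with $|\hat y(s')|\le4\theta(s')$. It exists because $\hat y(1)=0$. On $(s,s')$ the integrand is at least $8\theta^2$.

We build a feasible competitor. It follows the loop path up to $s/2$ and rests at the origin until $s'-4\theta(s')\ge s/2$. It then moves radially at constant speed to $\hat y(s')$, and follows $\hat y$ from time $s'$ on. Since $\dot\theta\le1/9$, the radial part costs at most

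$$22\,\theta(s')^3\le22\,\theta(s)^3+\int_s^{s'}8\theta^2\,dt .$$

The competitor costs at least $F(x^*)$. Therefore

$$F(\hat y)-F(x^*)\ge C^{-1}s^{2L+1}-CDs^{3L}. \tag{13}$$

*Problem (B).* Let $\tilde y$ be the componentwise projection of $\hat y$ onto $[-\theta,\theta]$. This path is feasible, vanishes at both ends, and satisfies $\|\tilde y-\hat y\|_{L^2}\le C\varrho$. Integration by parts gives

$$|F(\tilde y)-F(\hat y)|=\Big|\int_\Omega(\hat y-\tilde y)\wedge(\dot{\hat y}+\dot{\tilde y})\,dt\Big|\le C\varrho .$$

By (12), $\int_0^s|\dot{\tilde y}_i|\le(2D+1)\theta(s)$. So the cost of $\tilde y$ on $[0,s]$ is at least $-CD\,\theta(s)^2$.

The competitor follows the loop path up to $s/2$, equals $\max\{0,1-(s-t)/\theta(s)\}\,\tilde y(s)$ on $[s/2,s]$, and follows $\tilde y$ afterwards. It is feasible because $\dot\theta\le1$, and its radial part costs nothing. Therefore

$$F(\tilde y)-F(x^*)\ge C^{-1}s^{L+1}-CDs^{2L}. \tag{14}$$

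*Conclusion.* The left-hand sides of (13) and (14) are at most $g_{\rm opt}(x_h)+C\varrho$. With the constant $C\ge1$ of these inequalities, choose $s:=(2C^2D)^{-1/(L-1)}$. Both claims follow. $\square$

**Remark: Order of Convergence** The first step of the proof, apart from (12), applies to every $x\in\mathcal X$ with $z\ge0$ and $r(x)\le1$. It shows that (A) satisfies (11). On uniform meshes with $p=2$, the method thus attains $g_{\rm opt}+\sqrt r=\mathcal O(D^{-2})$ for (A). Adapting meshes and degrees can improve this exponent by at most $3/(L-1)$, and $L$ is arbitrary. In particular, polynomial data do not guarantee exponential convergence of $hp$-methods.

# 5 Conclusions

For control-affine problems with polyhedral control constraints, separable convex control cost and no state path constraints, $C^{1,1}$ data suffice for second-order convergence of direct transcription. The mesh only has to contain the points of the point constraints. No regularity of the solution, coercivity or commutativity is needed.

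In the measure $g_{\rm opt}+\sqrt r$, two is the largest exponent that piecewise polynomials can guarantee on this class. State path constraints can reduce it to one.

**Outlook** The proof uses that $U$ and $\psi$ have finitely many exchange directions. It does not cover curved control sets, such as Euclidean balls, or dynamics that are nonlinear in the control. As in [1], Theorem 3.6 concerns global minimization with exact integrals. We have not studied local minimizers.
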